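# Variance-Aware Reinforcement Learning from Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variance-dependent regret in episodic Markov decision processes (MDPs) when the learner is given only a function class that contains $Q^*$. For linear MDPs, Zhao et al. (2026) recently obtained the leading term $d\sqrt{H\cdot\mathrm{Var}_K}$ with a remainder polylogarithmic in the number of episodes $K$. Here $H$ is the horizon, and $\mathrm{Var}_K$ is the smaller of the realized variances of the optimal and the played value functions. We show that this rate needs neither linearity nor any form of Bellman completeness. For i.i.d. initial states and returns in $[0,1]$, our algorithm VA-OLIVE has regret

$$\tilde O\Big(\sqrt{dH\min\{d,\ell\}\cdot \mathrm{Var}_K}+d^2H^2\ell+d^4H^3\Big),$$

where $d$ is the Q-type Bellman eluder dimension and $\ell$ is the per-stage metric entropy of the class. The algorithm knows neither $d$ nor the variances. The leading term never exceeds the linear-MDP rate, however large the class is. We prove that this term is optimal up to logarithmic factors, that an additive term nearly linear in $\ell$ is unavoidable, and that no such bound holds for V-type Bellman rank. The main idea is that Monte Carlo returns of a near-optimal policy force all plausible hypotheses to share the same Bellman noise.

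## 1 Introduction

A basic aim of reinforcement learning (RL) theory is to explain how the cost of learning depends on the randomness of the environment. Variance-dependent regret bounds do this. They grow like $\sqrt K$ in noisy problems and become polylogarithmic when the noise vanishes. Such bounds are known for tabular MDPs (Zanette and Brunskill, 2019; Zhou et al., 2023), linear mixture MDPs (Zhao et al., 2023) and linear MDPs (Zhao et al., 2026).

These results rely on a model that can express second moments. In a linear MDP, the backups of both $V$ and $V^2$ are linear for every function $V$, so the learner can estimate variances by regression. The assumption is most restrictive where the noise is smallest. A deterministic transition kernel of rank $d$ has at most $d$ distinct successor states.

Worst-case learnability needs much less. It suffices that the function class contains $Q^*$ and that its average Bellman errors have low rank or low eluder dimension (Jiang et al., 2017; Du et al., 2021; Jin et al., 2021). Two obstacles then stand in the way of variance-dependent bounds. The squared temporal-difference error mixes Bellman error with noise, so it does not reveal the variance. Moreover, an incorrect hypothesis can have very noisy residuals even when those of $Q^*$ vanish. This leads to the following question.

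> *Do realizability and low Bellman eluder dimension suffice for the variance-dependent regret that is achievable in linear MDPs?*

**Table 1.** Regret bounds for returns in $[0,1]$, up to logarithmic factors. In each row, $d$ and $\ell$ are the dimension and entropy used in that work.

| Algorithm | Assumption besides low dimension | Regret bound | Efficient? |
|---|---|---|---|
| VA-LSVI-UCB++ (Zhao et al., 2026) | linear MDP | $d\sqrt{H\mathrm{Var}_K}+d^5H^3$ | yes |
| O-DISCO (K. Wang et al., 2024) | distributional completeness | $\mathrm{poly}(H)(\sqrt{d\ell\,\mathrm{Var}^\pi_K}+d\ell)$ | no |
| GOLF (Jin et al., 2021) | Bellman completeness | $H\sqrt{d\ell K}$ | no |
| OLIVE, then commit (Jin et al., 2021) | realizability | $H(d^2\ell)^{1/3}K^{2/3}$ | no |
| **VA-OLIVE (Theorem 5.1)** | **realizability** | $\sqrt{dH\min\{d,\ell\}\mathrm{Var}_K}+d^2H^2\ell+d^4H^3$ | no |

**Main contributions.** We give a positive answer for i.i.d. initial states.

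- **Variance-dependent regret without completeness.** Theorem 5.1 assumes no model of the transitions, the variances or the return distribution. When the Bellman errors have low rank, their factorization may be unknown.
- **A leading term that does not grow with the class.** Earlier general bounds multiply the statistical error by a power of $\ell$. Once $\ell\ge d$, our bound pays for the class only additively. This is of interest even at worst-case variance.
- **Lower bounds.** Theorem 5.5 shows that the leading term is optimal jointly in $d$, $\ell$, $H$ and the variance. It also shows that the additive dependence on $\ell$ is necessary, and that Q-type dimension cannot be replaced by V-type rank.

The contribution is statistical. Unlike the algorithm of Zhao et al. (2026), ours is not computationally efficient and does not allow adversarial initial states.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $[x]_{[-1,1]}$ for $x$ clipped to $[-1,1]$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ln(2dHK/\delta)$. For a function $X$ of a trajectory, $\|X\|_\pi=(\mathbb E^\pi X^2)^{1/2}$. For a function of the initial state, $\|\cdot\|_\mu$ is the $L_2(\mu)$ norm.

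## 2 Related Work

**RL with general function approximation.** Realizability of $Q^*$ does not by itself permit polynomial sample complexity (Weisz et al., 2021). Jiang et al. (2017) introduced Bellman rank and the elimination algorithm OLIVE, on which ours is built. Du et al. (2021) and Jin et al. (2021) developed the on-policy, or Q-type, version. Jin et al. proved that OLIVE needs $\tilde O(d^2H^3\ell/\epsilon^2)$ episodes under low Bellman eluder dimension. Dong et al. (2020) obtained $\sqrt K$ regret for the original, V-type rank, with polynomial dependence on the number of actions. For on-policy bilinear classes without completeness, Foster et al. (2023) and Liu et al. (2025) obtained regret of order $K^{3/4}$ and $K^{2/3}$, respectively. None of these bounds adapts to the variance.

**Variance-aware bandits and RL.** Second-order bounds with general function classes are known under distributional Bellman completeness (K. Wang et al., 2024) and for realizable transition models (Huang et al., 2024; Z. Wang et al., 2024). Jia et al. (2024) showed that the eluder dimension governs variance adaptivity in contextual bandits.

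Our starting point is the reference-advantage decomposition (Zhang et al., 2020; He et al., 2023), which Zhao et al. (2026) apply to three regression targets at once. We apply it to every surviving hypothesis. In their work the advantage term is small because the value estimates are monotone, and maintaining such estimates uses the linear transition model. We make it small by Monte Carlo regression. We also borrow their device of multiplying the noise by a predictable indicator.

## 3 Preliminaries

**Episodic MDPs.** The state space $\mathcal S$ is measurable and the action space $\mathcal A$ is finite. Each episode starts at an independent state $s_1\sim\mu$. At stage $h\in[H]$, the pair $(r_h,s_{h+1})$ is drawn from $\mathbb P_h(\cdot\mid s_h,a_h)$. Both $\mu$ and $\mathbb P_h$ are unknown.

Rewards are nonnegative. From every state and under every policy, the return $G_h=\sum_{t\ge h}r_t$ is at most $1$ almost surely. The convention $r_h\in[0,1]$ is recovered by rescaling by $H$. The functions $V_h^\pi,V_h^*,Q_h^*$ are defined as usual, and

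$$\mathrm{gap}(\pi)=\mathbb E_{s\sim\mu}[V_1^*(s)-V_1^\pi(s)].$$

**Function approximation.** The learner is given a class $\mathcal F$ of tuples $f=(f_1,\dots,f_H)$ with $f_h:\mathcal S\times\mathcal A\to[0,1]$. We assume that $\mathcal F$ is compact in the supremum norm and that $Q^*\in\mathcal F$. Put $f_h(s)=\max_af_h(s,a)$ and $f_{H+1}=0$. Let $\pi_f$ be the greedy policy under a fixed tie-breaking rule.

Let $\mathcal N$ be the largest, over $h$, of the sizes of minimal $K^{-2}$-nets of $\{f_h:f\in\mathcal F\}$ in the supremum norm. Set $\ell=1+\ln\mathcal N$. The residuals and average Bellman errors are

$$Z_h(f)=f_h(s_h,a_h)-r_h-f_{h+1}(s_{h+1}),\qquad Z_h^*=Z_h(Q^*),\qquad \mathcal E_h(\pi,f)=\mathbb E^\pi Z_h(f).$$

We have $|Z_h(f)|\le2$, $|Z_h^*|\le1$ and $\mathcal E_h(\pi,Q^*)=0$.

**Definition 3.1 (Q-type Bellman eluder dimension; Jin et al., 2021).** A sequence $(g^i,f^i)_{i\le n}$ in $\mathcal F^2$ is *$\alpha$-independent at stage $h$* if, for every $j\le n$,

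$$\sum_{i<j}\mathcal E_h(\pi_{g^i},f^j)^2\le\alpha^2\qquad\text{and}\qquad|\mathcal E_h(\pi_{g^j},f^j)|>\alpha .$$

We let $d$ be the smallest positive integer that bounds the length of every such sequence, over all $h\in[H]$ and $\alpha\ge1/K$.

If every matrix $(\mathcal E_h(\pi_g,f))_{g,f}$ has rank at most $r$, the problem has *Q-type Bellman rank* at most $r$. In that case $d=O(r\ln(rK))$ (Lemma D.4).

**Regret and trajectory variances.** In episode $k$ the learner plays a deterministic Markov policy $\pi^k$. Its regret is $\mathrm{Regret}(K)=\sum_{k\le K}(V_1^*-V_1^{\pi^k})(s_1^k)$. Define

$$[\mathbb V_hV](s,a)=\mathrm{Var}\big(r_h+V(s_{h+1})\mid s_h=s,a_h=a\big).$$

The realized variances are

$$\mathrm{Var}_K^*=\sum_{k,h}[\mathbb V_hV^*_{h+1}](s_h^k,a_h^k),\qquad \mathrm{Var}_K^\pi=\sum_{k,h}[\mathbb V_hV^{\pi^k}_{h+1}](s_h^k,a_h^k),$$

and $\mathrm{Var}_K$ denotes their minimum. The corresponding expectations for one episode are

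$$v_h(\pi)=\|Z_h^*\|_\pi^2,\qquad v(\pi)=\sum_hv_h(\pi),\qquad w(\pi)=\mathbb E^\pi\sum_h[\mathbb V_hV_{h+1}^\pi](s_h,a_h).$$

## 4 The Proposed Algorithm

For a sufficiently large absolute constant $c_0$, set

$$\iota=c_0\ln(2HK/\delta),\qquad L=\iota+c_0\ln\mathcal N,\qquad \Gamma_j=L+j .$$

A *batch* is a block of fresh episodes whose policy and size are fixed before it starts. The symbol $\hat{\mathbb E}$ denotes the average over a batch.

**Algorithm 1: VA-OLIVE**

1. Set $\mathcal G\leftarrow\mathcal F$ and $\bar\epsilon\leftarrow1$. Let $\mathcal R$ be a batch of $\lceil2^{13}L\rceil$ episodes of any policy.
2. For epoch $j=1,2,\dots$:
   - **Select** $f\in\mathcal G$ that maximizes the average of $f_1(s_1)$ over $\mathcal R$. Set $\pi=\pi_f$.
   - For level $\epsilon=1,\frac12,\frac14,\dots,\bar\epsilon$:
     - **Screen.** Play $\pi$ for $\lceil L/\epsilon\rceil$ episodes. Keep the $g\in\mathcal G$ that satisfy (1), and compute $u_h$ and $u$ by (2).
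     - **Audit.** Play $\pi$ for $\lceil2^{10}\iota u/\epsilon^2\rceil$ episodes. The audit *fails* if $\hat{\mathbb E}[f_1(s_1)-G_1]>\epsilon/4$.
     - **Eliminate, if the audit failed.** Draw $U_j$ uniformly from $(0,1]$ and set $m_j=\min\{1/U_j,\,j\}$. Play $\pi$ for two batches, each of size $n_j=\lceil64m_j\iota u/\epsilon^2\rceil$. Keep the $g\in\mathcal G$ that satisfy (3) and (4), and go to the next epoch.
   - If no audit failed, let $\mathcal R$ be the last audit batch and set $\bar\epsilon\leftarrow\bar\epsilon/2$.

The algorithm stops after $K$ episodes, inside a batch if necessary. If $\mathcal G$ becomes empty, it plays arbitrarily. We write $f^{(j)}$ and $\pi^{(j)}$ for the choices in epoch $j$. They stay fixed throughout the epoch, even if $f^{(j)}$ is screened out.

### 4.1 Monte Carlo Screening and Variance Estimation

A hypothesis $g$ passes the screen if, for every $h$ and both predictors $p\in\{g_h(s_h),\,g_h(s_h,a_h)\}$,

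$$\hat{\mathbb E}(p-G_h)^2\le\min_{g'\in\mathcal F}\hat{\mathbb E}\big(g'_h(s_h)-G_h\big)^2+8\epsilon. \tag{1}$$

The algorithm then takes any remaining $\bar g\in\mathcal G$ and computes, on the same batch,

$$u_h=4\hat{\mathbb E}\,Z_h(\bar g)^2+404\,\Gamma_j\epsilon,\qquad u=\sum_hu_h. \tag{2}$$

### 4.2 Elimination Tests

In the elimination step of epoch $j$, let $t_{j,h}=\sqrt{\iota u_h/n_j}$. Let $y'_{j,h}(g)$ and $y_{j,h}(g)$ be the averages of $Z_h(g)/t_{j,h}$ over the first and second batch, respectively. The first test is

$$|y_{j,h}(g)|\le2\qquad\text{for all }h. \tag{3}$$

The second test accumulates weak evidence across epochs. With $b_{i,h}(g,g')=[y'_{i,h}(g)-y'_{i,h}(g')]_{[-1,1]}$, it requires

$$\sum_{i\le j}\Big(b_{i,h}(g,g')\,y_{i,h}(g)-\tfrac14b_{i,h}(g,g')^2\Big)\le L\qquad\text{for all }h\text{ and all }g'\in\mathcal F. \tag{4}$$

Here and in Appendices A and B, sums over $i$ range over epochs with a completed elimination step. All three tests define closed sets, so the extrema in the algorithm are attained.

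## 5 Main Results

**Theorem 5.1 (Variance-dependent regret under realizability).** Let $Q^*\in\mathcal F$, $K\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathrm{Regret}(K)\le\tilde O\Big(\sqrt{dH\min\{d,\ell\}\cdot\min\{\mathrm{Var}_K^*,\mathrm{Var}_K^\pi\}}+d^2H^2\ell+d^4H^3\Big).$$

On the same event, it changes its policy at most $\tilde O(dH\min\{d,\ell\})$ times.

The proof is in Appendices A and B.

**Remark 5.2 (Linear models).** The identity

$$\mathcal E_h(\pi,f)=\mathbb E^\pi[(f_h-Q_h^*)(s_h,a_h)]-\mathbb E^\pi[(f_{h+1}-V_{h+1}^*)(s_{h+1})]$$

gives Bellman rank $O(d_0)$ in each of the following models with feature dimension $d_0$:

- linear MDPs and linear Bellman complete MDPs;
- MDPs in which both $Q^*$ and $V^*$ are linear, with $\mathcal F$ restricted to linear functions whose maximum over actions is linear;
- MDPs with linear $Q^*$ whose transition kernels have rank $d_0$ in *unknown* features.

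In all of them $\ell=\tilde O(d_0)$. For rewards $r_h\in[0,1]$, the bound becomes $\tilde O(d_0\sqrt{H\mathrm{Var}_K}+d_0^4H^4)$. Zhao et al. (2026) obtain the same leading term for linear MDPs, with remainder $d_0^5H^4$.

**Remark 5.3 (Large classes).** The entropy can greatly exceed the dimension. For example, suppose that the state-action occupancy measures of the greedy policies span an unknown $r$-dimensional space at each stage (Du et al., 2021). The Bellman rank is then at most $r$, and the leading term is $\tilde O(r\sqrt{H\mathrm{Var}_K})$ for any value of $\ell$.

The same analysis covers both small returns and small losses.

**Corollary 5.4 (First-order regret).** Let $\bar V=\mathbb E_{s\sim\mu}V_1^*(s)$. With probability at least $1-\delta$,

$$\mathrm{Regret}(K)\le\tilde O\Big(\sqrt{dH\min\{d,\ell\}\cdot K\bar V(1-\bar V)}+d^2H^2\ell+d^4H^3\Big).$$

The next theorem, proved in Appendix C, shows which features of Theorem 5.1 are forced.

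**Theorem 5.5 (Lower bounds).** In each case below there are a class $\mathcal F$ and a family of MDPs with $Q^*\in\mathcal F$, such that every algorithm has the stated expected regret on some member of the family.

**(a) The leading term.** Let $\nu\ge1$ and $q\ge2$ be integers, $\sigma\in(0,1]$, and $K\ge\nu^2qH$. The Q-type Bellman rank is at most $r=\nu q$, the entropy satisfies $\ln\mathcal N\le\nu\ln q$, and both realized variances are at most $\sigma^2K$. The regret is at least $\frac1{128}\sqrt{rH\nu\cdot\sigma^2K}$.

**(b) The additive entropy term.** Let $M\in[K]$. Here $H=1$, $|\mathcal A|=2$, $d\le3$, $\ln|\mathcal F|\le M\ln(16K^2)$, and both variances vanish. The regret is at least $M/3$.

**(c) V-type rank.** Let $K$ be large. Here $H=1$, so the V-type Bellman rank is at most one. Also $|\mathcal A|=2$, $|\mathcal F|\le\sqrt K$, and both variances vanish. The regret is $\Omega(\sqrt K)$.

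In part (a), the choice $q=2$ matches $d\sqrt{H\mathrm{Var}_K}$, and larger $q$ matches $\sqrt{dH\ell\,\mathrm{Var}_K}$. We do not claim that the powers of $d$ and $H$ in the remainder are optimal.

## 6 Overview of Key Techniques

### 6.1 Near-Optimal Rollouts Replace Completeness

Suppose $\mathrm{gap}(\pi)\le\epsilon$. Then $V_h^*-V_h^\pi$ is nonnegative and has mean at most $\epsilon$ under $\pi$, so its second moment is also at most $\epsilon$. Regression on the return $G_h$ is therefore nearly well specified.

This regression involves no bootstrapping. After $L/\epsilon$ episodes, every hypothesis that passes (1) is within $O(\sqrt\epsilon)$ of $Q^*$ along $\pi$. These episodes cost only $O(L)$ regret. The audit supplies the required bound on $\mathrm{gap}(\pi)$, one level at a time.

### 6.2 All Survivors Share One Noise Term

Accuracy $\sqrt\epsilon$ is too coarse for choosing a policy, but it suffices to control the noise. For every survivor $g$ and a batch of size $n\ge L/\epsilon$,

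$$\hat{\mathbb E}Z_h(g)=\mathcal E_h(\pi,g)+\hat{\mathbb E}Z_h^*+O\big(\sqrt{\epsilon L/n}\big).$$

The middle term has variance $v_h(\pi)/n$ and does not depend on $g$, so it needs no union bound. The entropy enters only through the last term, where it is multiplied by $\epsilon$. Resolving errors of size $\epsilon$ thus takes about $v/\epsilon^2+L/\epsilon$ episodes, up to factors of $d$ and $H$.

### 6.3 Random Batch Lengths

A failed audit shows that the Bellman errors of $f$ sum to $\Omega(\epsilon)$. If they are concentrated at one stage, a short batch makes progress there. If they are spread out, a longer batch is needed, and it makes progress at many stages.

The learner cannot tell these cases apart, because $f$ may itself fail the screen and have noisy residuals. The multiplier $m_j$ has tail probability $1/x$ up to its cap and logarithmic mean, so it serves all cases at once. It also removes the need to know $d$. The idea resembles universal restart schedules (Luby et al., 1993).

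Test (3) then limits the number of epochs to $\tilde O(d^2H)$, and test (4) limits it to $\tilde O(d\ell H)$. The latter multiplies averages from two independent batches, a standard remedy for double-sampling bias.

## 7 Conclusion and Future Work

With i.i.d. initial states, realizability and low Q-type Bellman eluder dimension give the optimal variance-dependent leading term. Beyond entropy $d$, the size of the function class costs only an additive term. It remains open whether the same bound holds for adversarial initial states, what the optimal remainder is, and which subclasses admit an efficient implementation.

---

## Appendix A. Concentration Analysis and Induction

### A.1 High-Probability Concentration Event

The floor in (2) gives $u_h\ge404L\epsilon$. Every completed elimination step therefore satisfies

$$L/\epsilon\le n_j\le K,\qquad n_jt_{j,h}=\sqrt{\iota u_hn_j}\ge\iota,\qquad t_{j,h}\ge1/K. \tag{5}$$

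Put $\xi_{j,h}=y_{j,h}(Q^*)$. Let $I_{j,h}$ be the indicator that $v_h(\pi^{(j)})\le u_h$ in this step.

**Lemma A.1.** There is an event $\Omega_{\rm conc}$ of probability at least $1-\delta/2$ on which the following statements hold.

**(C1)** Every completed batch, with policy $\pi$ and size $n$, satisfies

$$|\hat{\mathbb E}X-\mathbb E^\pi X|\le\|X\|_\pi\sqrt{L/n}+L/n$$

for all $h$, all $g\in\mathcal F$, both $p\in\{g_h(s_h),g_h(s_h,a_h)\}$, and each $X$ among

$$Z_h(g)-Z_h^*,\qquad Z_h(g)^2,\qquad (g_1-V_1^*)(s_1),\qquad X_p:=(p-G_h)^2-(V_h^\pi(s_h)-G_h)^2 .$$

**(C2)** The same inequality holds with $\iota$ in place of $L$ for $X=Z_h^*$, and for $X=f_1(s_1)-G_1$, where $f$ is the hypothesis of the current epoch.

**(C3)** For all $h$, $j$ and $g\in\mathcal F$,

$$\Big|\sum_{i\le j}I_{i,h}\,b_{i,h}(g,Q^*)\,\xi_{i,h}\Big|\le\frac14\sum_{i\le j}b_{i,h}(g,Q^*)^2+L .$$

*Proof.* There are at most $K$ batches. Whether a batch will be completed is known when it starts, and its episodes are conditionally i.i.d.

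Each variable in (C1) is bounded by $4$ and depends on at most two components of $g$. It changes by at most $8/K^2\le8/n$ when these components are replaced by net points. Lemma D.1 and a union bound over $O(HK\mathcal N^2)$ cases give (C1). A union bound over $O(HK)$ cases gives (C2).

For (C3), first take $g_h$ and $g_{h+1}$ in the nets. Both $I_{i,h}$ and $b_i=b_{i,h}(g,Q^*)$ are determined before the second batch of epoch $i$. Let $|\lambda|\le1$. By (5), $|\lambda Z_h^*/(n_it_{i,h})|\le1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ then gives, when $I_{i,h}=1$,

$$\mathbb E\big[e^{\lambda\xi_{i,h}}\mid\text{past}\big]\le\exp\Big(\frac{\lambda^2v_h(\pi^{(i)})}{n_it_{i,h}^2}\Big)\le e^{\lambda^2}.$$

Take $\lambda=\pm I_{i,h}b_i/4$ and apply Ville's inequality. A union bound over signs, stages and net points proves (C3) on the nets, with $4\ln(8H\mathcal N^2/\delta)$ in place of $L$.

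Passing from a net point to a general $g$ changes each $b_i$ by at most $2/K$, by (5). Also $I_{i,h}|\xi_{i,h}|\le2$, by (C2) and (5). There are at most $K$ terms, so the two sides change by at most $5$ in total. This is absorbed in $L$ for large $c_0$. ∎

### A.2 Screening and Common Noise

**Lemma A.2.** On $\Omega_{\rm conc}$, consider a completed screen at level $\epsilon$ of epoch $j$. Suppose that $\mathrm{gap}(\pi)\le\epsilon$ and that $Q^*\in\mathcal G$ beforehand. Then $Q^*$ passes the screen, and every $g$ that passes satisfies

$$\|g_1-V_1^*\|_\mu\le7\sqrt\epsilon,\qquad\|Z_h(g)-Z_h^*\|_\pi\le14\sqrt\epsilon . \tag{6}$$

Moreover,

$$\max\{v_h(\pi),\,404\Gamma_j\epsilon\}\le u_h\le12v_h(\pi)+2768\,\Gamma_j\epsilon. \tag{7}$$

*Proof.* The batch has size at least $L/\epsilon$. If a variable in (C1) satisfies $\mathbb E^\pi X^2\le4\mathbb E^\pi X$, then

$$|\hat{\mathbb E}X-\mathbb E^\pi X|\le\tfrac12\mathbb E^\pi X+3\epsilon. \tag{8}$$

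This applies to $Z_h(g)^2$. It also applies to $X_p$, because $\mathbb E^\pi X_p=\|p-V_h^\pi\|_\pi^2$ and $|X_p|\le2|p-V_h^\pi(s_h)|$.

Both predictors $p^*$ of $Q^*$ lie between $V_h^\pi(s_h)$ and $V_h^*(s_h)$. Lemma D.3 gives $\mathbb E^\pi X_{p^*}\le\epsilon$, so $\hat{\mathbb E}X_{p^*}\le4.5\epsilon$. Every predictor satisfies $\hat{\mathbb E}X_p\ge-3\epsilon$. Hence $Q^*$ passes (1).

If $g$ passes, comparison with $g'=Q^*$ gives $\hat{\mathbb E}X_p\le12.5\epsilon$. By (8), $\mathbb E^\pi X_p\le31\epsilon$. Thus $\|p-p^*\|_\pi\le(\sqrt{31}+1)\sqrt\epsilon\le7\sqrt\epsilon$ for both kinds of predictor, which implies (6).

Finally, (6) and (8) give

$$v_h(\pi)\le2\|Z_h(\bar g)\|_\pi^2+392\epsilon\le4\hat{\mathbb E}Z_h(\bar g)^2+404\epsilon$$

and

$$\hat{\mathbb E}Z_h(\bar g)^2\le\tfrac32\big(2v_h(\pi)+392\epsilon\big)+3\epsilon .$$

Together with (2), these prove (7). ∎

Define the normalized Bellman errors and the tolerances

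$$x_{j,h}(g)=\mathcal E_h(\pi^{(j)},g)/t_{j,h},\qquad \eta_j=\sqrt{L/\Gamma_j}\le1.$$

**Lemma A.3.** In the setting of Lemma A.2, suppose that an elimination step is completed at this level. Then $I_{j,h}=1$ and $|\xi_{j,h}|\le2$. Every $g$ that passed the screen satisfies

$$|y_{j,h}(g)-\xi_{j,h}-x_{j,h}(g)|\le\eta_j,\qquad|y'_{j,h}(g)-y'_{j,h}(Q^*)-x_{j,h}(g)|\le\eta_j. \tag{9}$$

*Proof.* The first two claims follow from (7), (C2) and (5). On either batch, (C1), (6) and (5) bound the estimation error of $Z_h(g)-Z_h^*$ by $15\sqrt{\epsilon L/n_j}$. Divide by $t_{j,h}\ge\sqrt{404\Gamma_j\epsilon/n_j}$. ∎

### A.3 Induction over Epochs and Levels

**Lemma A.4.** On $\Omega_{\rm conc}$, the following hold throughout the run.

- **(P1)** $Q^*\in\mathcal G$.
- **(P2)** Whenever level $\epsilon$ begins, $\mathrm{gap}(\pi)\le\epsilon$.
- **(P3)** Whenever an audit fails at level $\epsilon$, we have $\sum_h\mathcal E_h(\pi,f)\ge\epsilon/8$.

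*Proof.* We also maintain the following invariant at the start of each epoch:

$$|\mathcal R|\ge2^{13}L/\bar\epsilon,\qquad\|g_1-V_1^*\|_\mu\le10\sqrt{\bar\epsilon}\quad\text{for all }g\in\mathcal G. \tag{10}$$

Both (P1) and (10) hold initially. Assume that they hold at the start of an epoch.

*Step 1: approximate optimism.* The average of $(f_1-V_1^*)(s_1)$ over $\mathcal R$ is nonnegative, by the selection rule. By (C1) and (10), it is within $\bar\epsilon/8$ of its expectation. Put $Y=f_1(s_1)-G_1$. Then

$$\mathrm{gap}(\pi)\le\mathbb E^\pi Y+\bar\epsilon/8,\qquad\mathbb E^\pi Y=\sum_h\mathcal E_h(\pi,f). \tag{11}$$

The second identity follows by telescoping, since $\pi$ is greedy for $f$.

*Step 2: the levels.* Property (P2) is trivial at $\epsilon=1$. Suppose that it holds at a level $\epsilon\ge\bar\epsilon$. By Lemma A.2, the screen preserves (P1). Lemma D.3, (10) and (7) give

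$$\|Y\|_\pi^2=\|f_1-V_1^\pi\|_\mu^2+w(\pi)\le121\epsilon+2v(\pi)+2H\epsilon\le3u.$$

By (C2), the audit estimates $\mathbb E^\pi Y$ with error at most $\sqrt3\,\epsilon/32+\epsilon/2^{18}\le\epsilon/16$.

If the audit fails, then $\mathbb E^\pi Y\ge3\epsilon/16$, which gives (P3). Otherwise (11) gives $\mathrm{gap}(\pi)\le5\epsilon/16+\epsilon/8\le\epsilon/2$, which is (P2) at the next level.

*Step 3: the end of the epoch.* Suppose that the epoch ends with elimination. Then $Q^*$ passes (3) by Lemma A.3. All indicators $I_{i,h}$ so far equal one, and $b_{i,h}(Q^*,g')=-b_{i,h}(g',Q^*)$. Hence $Q^*$ passes (4) by (C3). Invariant (10) persists because $\mathcal G$ only shrinks.

Otherwise, the last level equals twice the new value of $\bar\epsilon$. Then (6) and the size of the last audit batch establish (10). ∎

## Appendix B. Regret Analysis and Proof of Theorem 5.1

We use the inequalities of Lemma D.2 six times below, each with failure probability $\delta/12$. We work on the intersection of these events with $\Omega_{\rm conc}$. Note that $\ln(12/\delta)\le\iota$ and $1+\log_2K\le\iota$.

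### B.1 Counting Large Bellman Errors

**Lemma B.1.** For every epoch $j$ and stage $h$,

$$\max_{i<j}|x_{i,h}(f^{(j)})|\le5,\qquad\sum_{i<j}\min\{1,x_{i,h}(f^{(j)})^2\}\le50L\iota.$$

*Proof.* The hypothesis $g=f^{(j)}$ has passed all earlier tests. The first bound follows from (3), (9) and $|\xi_{i,h}|\le2$.

For the second, suppress $h$ and put $b_i=b_i(g,Q^*)$. Clipping gives $b_i\,(y_i'(g)-y_i'(Q^*))\ge b_i^2$. By (9),

$$b_iy_i(g)\ge b_i^2-2\eta_i|b_i|+b_i\xi_i\ge\tfrac34b_i^2-4\eta_i^2+b_i\xi_i .$$

Insert this into (4) with $g'=Q^*$ and use (C3). The result is

$$\tfrac14\sum_ib_i^2\le2L+4\sum_i\eta_i^2 .$$

Since $\sum_i\eta_i^2\le L\ln(1+K)\le L\iota$, we obtain $\sum_ib_i^2\le24L\iota$. Finally, (9) gives $\min\{1,|x_i(g)|\}\le|b_i|+\eta_i$. Squaring and summing proves the claim. ∎

Let $N_\kappa$ be the number of pairs $(j,h)$ such that epoch $j$ completes an elimination step and $x_{j,h}(f^{(j)})^2>\kappa$. The next proof uses the eluder counting arguments of Russo and Van Roy (2013) and Jin et al. (2021).

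**Lemma B.2.** We have $N_{100d}\le dH\iota$ and $N_4\le51\,dHL\iota^2$.

*Proof.* A counted pair has $1/K\le t_{j,h}<1$, by (5) and $|\mathcal E_h|\le2$. Sort the pairs by their stage $h$ and by the dyadic number $\tau$ with $t_{j,h}\in(\tau/2,\tau]$. There are at most $H\iota$ buckets, and each has $\tau\ge1/K$. Fix one bucket.

For $\kappa=100d$, its epochs satisfy $|\mathcal E_h(\pi^{(j)},f^{(j)})|>5\sqrt d\,\tau$. By Lemma B.1, they also satisfy $|\mathcal E_h(\pi^{(i)},f^{(j)})|\le5\tau$ for $i<j$. Any $d+1$ of them would form a $5\sqrt d\,\tau$-independent sequence. So the bucket has at most $d$ elements.

For $\kappa=4$, its epochs satisfy $|\mathcal E_h(\pi^{(j)},f^{(j)})|>\tau$. Summing over earlier epochs in the bucket, Lemma B.1 gives

$$\sum_{i<j}\min\{\tau^2,\mathcal E_h(\pi^{(i)},f^{(j)})^2\}\le50L\iota\,\tau^2 .$$

Distribute the epochs, in order, among $\lfloor50L\iota\rfloor+1$ lists. When $j$ arrives, some list contributes less than $\tau^2$ to this sum, so none of its terms is clipped. Append $j$ to that list. Every list remains $\tau$-independent and hence has at most $d$ elements. ∎

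### B.2 Number of Epochs

**Lemma B.3.** The number of epochs is at most a deterministic integer $J=O(dH\min\{d,L\}\iota^2)$. Moreover, $\sum_jm_j=O(J\iota)$.

*Proof.* Suppose that an audit fails in epoch $j$ at level $\epsilon$. Define

$$z_h=\frac{64\,u\,\mathcal E_h(\pi^{(j)},f^{(j)})^2}{u_h\,\epsilon^2}.$$

These numbers are determined before $U_j$ is drawn. By (P3) and Cauchy–Schwarz, $\sum_hz_h\ge1$. The choice of $n_j$ gives $x_{j,h}(f^{(j)})^2\ge m_jz_h$.

Fix $\kappa\in\{4,100d\}$. Let $S_j=|\{h:m_jz_h>\kappa\}|\in[0,H]$, with $S_j=0$ if no audit fails in epoch $j$. Only the last epoch can be incomplete, so $\sum_jS_j\le N_\kappa+H$.

Suppose that $j\ge4\kappa H$. For each stage with $z_h\ge1/(2H)$ we have $\kappa/z_h<j$, and therefore

$$\Pr(m_jz_h>\kappa\mid\text{past})=\min\{1,z_h/\kappa\}.$$

The values $z_h$ of these stages sum to at least $1/2$. Thus $\mathbb E[S_j\mid\text{past}]\ge1/(2\kappa)$. By Lemma D.2, at most $4\kappa(N_\kappa+2H\iota)$ epochs $j\ge4\kappa H$ contain a failed audit.

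A completed epoch without a failed audit has $\bar\epsilon\ge1/K$ and halves $\bar\epsilon$. There are at most $\iota$ such epochs. The total number of epochs is therefore $O(\kappa(N_\kappa+H\iota))$. Lemma B.2 and the better choice of $\kappa$ give the first claim, and we may take $J\le K$.

For the second claim, draw $U_1,\dots,U_J$ in advance. Then $m_j\le J$ and $\mathbb Em_j=1+\ln j\le\iota$. Lemma D.2 gives $\sum_{j\le J}m_j\le3J\iota$. ∎

### B.3 Proof of Theorem 5.1

Put $\Gamma=L+J$. Consider any batch after the initial one, played with policy $\pi$ at level $\epsilon$. By (7), its planned size is at most

$$\omega\,\frac{v(\pi)+H\Gamma\epsilon}{\epsilon^2},$$

where $\omega=O(\iota)$ for a screen or an audit, and $\omega=O(m_j\iota)$ for an elimination batch. Each epoch has $O(\iota)$ levels. By Lemma B.3, the weights $\omega$ sum to at most $W=O(J\iota^2)$.

Let $N$ be the number of episodes actually played in the batch. Then $(N\epsilon)^2\le\omega Nv(\pi)+\omega H\Gamma\cdot N\epsilon$. Together with (P2), this gives

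$$N\,\mathrm{gap}(\pi)\le N\epsilon\le\sqrt{\omega Nv(\pi)}+\omega H\Gamma .$$

Sum over batches and apply Cauchy–Schwarz. With $R=\sum_k\mathrm{gap}(\pi^k)$, we obtain

$$R\le\sqrt{W\sum_kv(\pi^k)}+O(WH\Gamma). \tag{12}$$

The last term also covers the initial batch. By Lemma D.3, $\sum_kv(\pi^k)\le2\sum_kw(\pi^k)+2HR$. Since $\sqrt{2WHR}\le R/2+WH$, it follows that

$$R\le2\sqrt{2W\sum_kw(\pi^k)}+O(WH\Gamma). \tag{13}$$

Each $\pi^k$ is chosen before $s_1^k$ is drawn. Three applications of Lemma D.2 therefore give

$$\mathrm{Regret}(K)\le2R+\iota,\qquad\sum_kv(\pi^k)\le2\mathrm{Var}_K^*+2H\iota,\qquad\sum_kw(\pi^k)\le2\mathrm{Var}_K^\pi+2H\iota .$$

Combining these with (12) and (13) yields

$$\mathrm{Regret}(K)=O\big(\sqrt{W\,\mathrm{Var}_K}+WH(L+J)\big).$$

Both $W$ and $J$ are $\tilde O(dH\min\{d,\ell\})$, and $L=\tilde O(\ell)$. This proves the regret bound. The policy changes only when an epoch begins, which proves the last claim. ∎

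### B.4 Proof of Corollary 5.4

Under $\pi$, the return $G_1\in[0,1]$ has mean $\bar V-\mathrm{gap}(\pi)$. Hence

$$w(\pi)\le\mathrm{Var}(G_1)\le\bar V(1-\bar V)+\mathrm{gap}(\pi).$$

Substitute this into (13), solve for $R$, and use $\mathrm{Regret}(K)\le2R+\iota$. ∎

## Appendix C. Proof of Theorem 5.5

**Part (a).** We combine the chain construction of Zhou et al. (2021) with a multi-task bandit (Lattimore and Szepesvári, 2020, Chapter 24).

There is a live initial state and an absorbing state with zero reward. The action set is $[q]^\nu$, and the unknown parameters are $\theta_1,\dots,\theta_H\in[q]^\nu$. Put $\Delta=\frac18\sqrt{q/(HK)}$. At the live state, action $a$ yields reward $\sigma$ and absorption with probability

$$p_h(a)=\frac1{4H}+\Delta\,|\{l:a_l=\theta_{h,l}\}|\le\frac1{2H}.$$

Otherwise the reward is zero and the state stays live. Every conditional variance is at most $\sigma^2/H$.

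The optimal value $V_h^*$ of the live state is at most $\sigma/2$ and does not depend on $\theta$. Also $Q_h^*(a)=V_{h+1}^*+p_h(a)(\sigma-V_{h+1}^*)$. Let $\mathcal F$ consist of these functions as $\theta$ varies, so that $\mathcal N\le q^\nu$. If $\pi$ plays $a$ at stage $h$, the average Bellman error of the hypothesis $\theta'$ is

$$\Pr{}^\pi(\text{live at }h)\,(\sigma-V_{h+1}^*)\,\Delta\sum_l\big(\mathbf 1\{a_l=\theta'_{h,l}\}-\mathbf 1\{a_l=\theta_{h,l}\}\big).$$

This matrix has rank at most $\nu q$.

Each stage is live with probability at least $1/2$. Every coordinate $(h,l)$ on which a policy disagrees with $\theta$ therefore adds at least $\sigma\Delta/4$ to its gap.

Draw $\theta$ uniformly. Fix $(h,l)$ and condition on the other coordinates. Let $P_i$ be the law of the interaction when $\theta_{h,l}=i$, and let $P_0$ be its law when this coordinate gives no bonus. Let $T_i$ count the episodes whose policy puts $i$ in coordinate $(h,l)$. The chain rule gives $\mathrm{KL}(P_0\|P_i)\le8H\Delta^2\,\mathbb E_0T_i$. By Pinsker's and Jensen's inequalities,

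$$\frac1q\sum_{i=1}^q\mathbb E_iT_i\le\frac Kq+K\sqrt{\frac{4H\Delta^2K}q}\le\frac{3K}4 .$$

Summing over the $H\nu$ coordinates shows that the expected regret is at least $\sigma\Delta H\nu K/16=\sigma\nu\sqrt{qHK}/128$. ∎

**Part (b).** Let $\mathbb F$ be the field of size $2^b$, where $8MK\le2^b<16MK$. Identify its elements with bit strings so that adding $1$ flips the last bit. States are pairs $(x,y)\in\mathbb F\times\{0,1\}^{b-1}$, and actions are bits. For each polynomial $P$ over $\mathbb F$ of degree less than $M$, set

$$f^P((x,y),a)=\mathbf 1\{P(x)=(y,a)\}.$$

These $2^{bM}$ functions form $\mathcal F$. In the MDP indexed by $P$, the coordinate $x$ is uniform, $y$ consists of the first $b-1$ bits of $P(x)$, and the reward is $f^P$. Both variances vanish.

Fix the true $P$ and an $\alpha$-independent sequence with $\alpha\ge1/K$. We count the possible witnesses $f^j$ in Definition 3.1.

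- The function $f^P$ cannot be a witness, and $f^{P+1}$ can be a witness at most once.
- For any other $P'$, the relation $P'(x)-P(x)\in\{0,1\}$ holds at no more than $2M$ points. So $f^{P'}(s_1,\cdot)$ is nonzero with probability at most $1/(4K)$.

Under every policy, the Bellman errors of two hypotheses of the second kind differ by at most $\alpha/4$. A third witness of this kind would have a sum of squared earlier errors exceeding $2(3\alpha/4)^2>\alpha^2$. Thus $d\le3$.

Now draw $P$ uniformly. In each of the first $M$ episodes, $x$ is new with probability at least $7/8$. In that case $P(x)$ is uniform given the past, so its last bit is uniform given $y$. The expected regret is at least $7M/16\ge M/3$. ∎

**Part (c).** This is an i.i.d. version of the obstruction identified by Jia et al. (2024). The initial state $x$ is uniform on $[N]$, where $N=\lfloor\sqrt K\rfloor$. A safe action pays $1/2$. A risky action pays $\mathbf 1\{x=x^*\}$ for an unknown $x^*$. The class $\mathcal F$ consists of these $N$ reward functions.

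Run the learner in the environment where the risky action always pays zero. Let $T_k$ be the set of states at which it has taken the risky action by the end of episode $k$. The run on instance $x^*$ coincides with this run until $x^*$ enters $T_k$.

Before that time, each state that enters the set costs at least $1/2$, and so does each visit to $x^*$. The regrets summed over all $x^*$ are therefore at least

$$\frac12\binom{|T_K|}2+\frac12\,|\{k:x_k\notin T_k\}| .$$

With $\tau=\mathbb E|T_K|$, the expectation of this quantity is at least

$$\tfrac14\tau(\tau-1)+\tfrac12\big(K(1-\tau/N)-N\big).$$

This is $\Omega(K)$ both when $\tau\ge N/2$ and when $\tau<N/2$. Dividing by $N$ proves the claim. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1 (Bernstein's inequality; see Boucheron et al., 2013).** For $n$ i.i.d. copies of a variable with $|X|\le B$, with probability at least $1-2e^{-x}$,

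$$|\hat{\mathbb E}X-\mathbb EX|\le\sqrt{2x\,\mathbb EX^2/n}+4Bx/(3n).$$

**Lemma D.2 (Multiplicative concentration).** Let $X_i\in[0,B]$ be adapted, with conditional means $\mu_i$. Each of the following holds with probability at least $1-\delta'$, simultaneously for all $n$:

$$\sum_{i\le n}X_i\le2\sum_{i\le n}\mu_i+B\ln\frac1{\delta'},\qquad\sum_{i\le n}\mu_i\le2\sum_{i\le n}X_i+2B\ln\frac1{\delta'}.$$

*Proof.* By convexity, the conditional means of $e^{X_i/B}$ and $e^{-X_i/B}$ are at most $e^{2\mu_i/B}$ and $e^{-\mu_i/(2B)}$, respectively. Apply Ville's inequality. ∎

**Lemma D.3.** Every policy $\pi$ satisfies $\|(V_h^*-V_h^\pi)(s_h)\|_\pi^2\le\mathrm{gap}(\pi)$ for all $h$, and $\|G_1-V_1^\pi(s_1)\|_\pi^2=w(\pi)$. Moreover,

$$w(\pi)\le2v(\pi)+2H\,\mathrm{gap}(\pi),\qquad v(\pi)\le2w(\pi)+2H\,\mathrm{gap}(\pi).$$

*Proof.* The variable $(V_h^*-V_h^\pi)(s_h)$ lies in $[0,1]$. Its mean is

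$$\mathbb E^\pi\sum_{t\ge h}\big(V_t^*(s_t)-Q_t^*(s_t,a_t)\big)\le\mathrm{gap}(\pi),$$

which proves the first claim. The second is the law of total variance. For the last two, apply $\mathrm{Var}(A)\le2\mathrm{Var}(B)+2\mathbb E(A-B)^2$ conditionally at each stage and use the first claim. ∎

**Lemma D.4 (Jin et al., 2021).** Suppose that $\mathcal E_h(\pi_g,f)=\langle X_h(g),W_h(f)\rangle$ in $\mathbb R^r$, with $\|X_h(g)\|_2\|W_h(f)\|_2\le\zeta$ for all $h,g,f$. Then $d=O(1+r\ln(1+\zeta K))$.

Since $|\mathcal E_h|\le2$, John's theorem provides a factorization with $\zeta\le2\sqrt r$ whenever the rank is at most $r$. No separate norm assumption is needed.
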